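# A five-member threshold for OCBA feasibility sampling with finite-window scores of Gaussian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract** A recent constrained reinforcement learning method samples actions by the optimal computing budget allocation (OCBA) formulas, with the noise variance replaced by the variance of a small ensemble. We ask how many members such a sampler needs. We study one state with $K$ actions, independent Gaussian targets, and learning rates $c_in^{-\omega}$, $0<\omega<1$, that are unknown to the sampler. Each action is sampled in proportion to a function of its ensemble mean times a shift-invariant function of a fixed window of its own ensemble values. Within this class, the OCBA allocation for deciding feasibility can be reached in probability on every instance if and only if the ensemble has at least five members. The usual variance score generally converges to a different allocation. Squaring the variance and dividing by the variance of the last update corrects it. With $m\leqslant4$ members, the best guaranteed efficiency is of order $K^{-(5-m)/4}$. More generally, allocation proportional to the $p$-th power of the noise standard deviation is attainable in this class exactly when $m\geqslant2p+1$.

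**Keywords** constrained reinforcement learning, optimal computing budget allocation, ensemble size, feasibility determination, adaptive sampling

## 1 Introduction

When constraints can only be evaluated by simulation, a learner must decide how to divide its samples among actions. The optimal computing budget allocation (OCBA) [1] gives more samples to alternatives that are noisy or close to a decision boundary, and it has been used to guide sample collection in reinforcement learning (RL) [2].

Liu and Jia [3] extended this approach to constrained deep RL. A network keeps no replication counts or sums of squares for individual actions. They therefore insert the mean and variance of an ensemble into the OCBA formulas and use the resulting weights as sampling probabilities. They appeal to the law of large numbers to recover the OCBA proportions, and choose five members as a compromise between accuracy and cost.

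However, the relative error of a five-member variance does not vanish with training. The variance also depends on the learning rate, and an accidentally small value delays the sample that would correct it. In this article, we ask whether a fixed ensemble can produce the OCBA allocation at all, and how large it must be.

Three lines of research are close to this question. First, randomized designs converge to a target allocation when its parameters are estimated consistently [4, 5]. Variance-adaptive allocation [6] and sequential OCBA [7, 8] have also been analyzed. These procedures keep counts and accumulated statistics. Second, a fixed number of batch means cannot estimate a variance consistently [9], although it can support valid sequential stopping [10]. Third, ensembles have been studied for regret minimization, including a lower bound on their size in linear bandits [11] and a count-free method for RL [12]. To our knowledge, the ensemble size needed to reach a prescribed allocation has not been determined.

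We consider one state with independent Gaussian targets and learning rates $c_in^{-\omega}$, $0<\omega<1$. Actions are sampled in proportion to scores of the form (6) below, computed from a fixed window of their own ensemble values. In this setting, our contributions are as follows.

- We find the limiting allocation of a family of scores. With at least three members, the feasibility score of [3] yields proportions $(c_i\beta_i)^{1/(1+\omega)}$ in place of the OCBA weights $\beta_i$.
- We give a score that reaches the OCBA feasibility allocation with five or more members, without knowing the counts or the learning rates.
- We prove that no score in the class does so with $m\leqslant4$ members, however long its window. The best guaranteed efficiency is of order $K^{-(5-m)/4}$. The OCBA allocation remains out of reach even if all actions use the known rate $n^{-0.6}$.

Our score uses the familiar relation between the stationary variance of a stochastic approximation and the variance of its steps (see, e.g., [13]). The analysis uses Rubin's exponential embedding, presented by Davis [14].

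Section 2 gives the preliminaries. Section 3 presents the algorithm and proves both bounds. Section 4 compares the limits on an example, and Section 5 concludes.

## 2 Preliminaries

In this section, we define the ensemble, the target allocation, and the class of sampling rules.

### 2.1 Ensemble estimation

There are $K\geqslant2$ actions and a constraint threshold $\eta$. Action $i$ has constraint value $\mu_i\neq\eta$ and noise level $\sigma_i>0$. After its $n$-th sample, the estimates of its $m$ members form the vector

$$Q_{i,n}=(1-\alpha_{i,n})Q_{i,n-1}+\alpha_{i,n}(\mu_i\mathbf 1+\sigma_i\xi_{i,n}),\tag{1}$$

where the $\xi_{i,n}\sim\mathcal N(0,I_m)$ are independent. This is a tabular idealization of the Gaussian targets in [3], with stationary targets that are independent across members. We use polynomial learning rates [15]:

$$\alpha_{i,1}=1,\qquad\alpha_{i,n}=\min\{1,c_in^{-\omega}\}\quad(n\geqslant2),\qquad c_i>0,\quad0<\omega<1.$$

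An *instance* consists of $\omega$ and the triples $(\mu_i,\sigma_i,c_i)$. We drop the index $i$ when discussing one action.

Let $\bar Q_n$ and $v_n$ be the empirical mean and variance of the entries of $Q_n$. Let $u_n$ be the empirical variance of the entries of $Q_n-Q_{n-1}$. Both variances use the divisor $m$.

Put $d=m-1$, and express $Q_n-\mu\mathbf 1$ in an orthonormal basis containing $\mathbf 1/\sqrt m$. This gives one *mean coordinate* and $d$ *contrast coordinates*. They are independent copies of a centered Gaussian Markov chain with variance $s_n=(1-\alpha_n)^2s_{n-1}+\sigma^2\alpha_n^2$. Since $\alpha_{n-1}/\alpha_n=1+o(\alpha_n)$, we have

$$\frac{s_n}{\alpha_n}=(1-2\alpha_n+o(\alpha_n))\frac{s_{n-1}}{\alpha_{n-1}}+\sigma^2\alpha_n,\qquad\text{so}\qquad s_n\sim\frac{\sigma^2\alpha_n}{2}.\tag{2}$$

Gaussian tail bounds then give $\bar Q_n\to\mu$ with probability 1 (w.p.1). The correlation $\rho(k,l)$ of a coordinate at counts $k\leqslant l$ satisfies

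$$\rho(k,l)^2=\prod_{j=k+1}^{l}\left(1-\frac{\sigma^2\alpha_j^2}{s_j}\right),\qquad\frac{\sigma^2\alpha_j^2}{s_j}\sim2\alpha_j.\tag{3}$$

**Lemma 1** (Gebelein's inequality, see [16]). Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Then the correlation between any square-integrable functions of $W$ and of $W'$ is at most $|\rho|$ in absolute value.

By the Markov property, $\rho(k,l)$ therefore bounds the correlation between a function of the ensemble up to count $k$ and a function of the ensemble from count $l$ onward.

### 2.2 Target allocation and efficiency

Suppose that action $i$ receives a fixed number $N_i$ of samples and is classified by comparing the average of its targets with $\eta$. The error exponent is proportional to $\min_iN_i(\mu_i-\eta)^2/\sigma_i^2$. It is maximized by $N_i\propto\sigma_i^2/(\mu_i-\eta)^2$ [17], which is the feasibility weight in [3, Theorem 1].

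We treat the more general target

$$b_i^*=\frac{\beta_i}{\sum_j\beta_j},\qquad\beta_i=\sigma_i^p\,\psi_*(\mu_i),\tag{4}$$

where $p>0$ and $\psi_*$ is positive and continuous on $\mathbb R\setminus\{\eta\}$. The OCBA feasibility allocation has $p=2$ and $\psi_*(x)=(x-\eta)^{-2}$. Neyman allocation [18] has $p=1$ and $\psi_*=1$.

Let $N_i(t)$ be the number of the first $t$ samples that go to action $i$. We define the *efficiency* as

$$\mathrm{Eff}(t)=\min_i\frac{N_i(t)}{t\,b_i^*}\leqslant1.\tag{5}$$

It tends to 1 exactly when the allocation tends to the target. For feasibility determination, it is the error exponent of a fixed allocation with the realized proportions, divided by the optimal exponent.

### 2.3 Window rules

Fix an integer $w\geqslant0$. A *window rule* first samples every action $w+1$ times. Afterwards it samples action $i$, whose current count is $n$, with probability proportional to the score

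$$f_{i,n}=\psi(\bar Q_{i,n})\,\phi(Q_{i,n-w},\ldots,Q_{i,n}).\tag{6}$$

Here $\psi$ is positive and continuous on $\mathbb R\setminus\{\eta\}$. The function $\phi$ is measurable, and positive and finite almost everywhere. It is also shift-invariant: adding one constant to every entry of the window does not change it. No other regularity is assumed.

The feasibility score of [3], with its exploration constant set to zero, has $\psi(x)=(x-\eta)^{-2}$ and $\phi=v$.

Following [14], let $\mathcal E_{i,k}$ be independent unit exponential variables, write $\phi_{i,k}$ for the second factor of (6), and define the *clocks*

$$\Theta_i(n)=\sum_{k=w+1}^{n}\frac{\mathcal E_{i,k}}{f_{i,k}},\qquad T_i(n)=\sum_{k=w+1}^{n}\frac{\mathcal E_{i,k}}{\phi_{i,k}}.$$

Let action $i$ receive its $(n+1)$-th sample at time $\Theta_i(n)$. By the memoryless property, the order of the samples has the law prescribed by (6). Clocks of different actions are independent, and for $n,n'>w$,

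$$N_j(t)>n\ \text{ and }\ N_i(t)\leqslant n'\quad\Longrightarrow\quad\Theta_j(n)<\Theta_i(n').\tag{7}$$

**Lemma 2.** For any window rule and instance, one of the following holds.

(1) $\mathrm{Eff}(t)\to0$ w.p.1.

(2) For every $i$, $T_i(n)\to\infty$ and $\Theta_i(n)/T_i(n)\to1/\psi(\mu_i)$ w.p.1.

*Proof.* The event $\{T_i(\infty)<\infty\}$ is a tail event. By Lemma 1 and (3), it is independent of every finite part of the sequence, so its probability is 0 or 1. Since $\psi(\bar Q_{i,n})\to\psi(\mu_i)$, the two clocks of an action diverge together, and in that case their ratio has the stated limit.

If some clock is finite, the smallest $\Theta_i(\infty)$ is attained by only one action w.p.1, because the finite values are independent and have no atoms. Every other action is then sampled finitely often. This completes the proof.

## 3 Methodology

### 3.1 The limiting allocation of power scores

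The clocks show that the allocation depends on the average of the reciprocal score. The variance $v_n$ is a multiple of a $\chi^2_d$ variable, so $v_n^{-q}$ has finite mean when $m>2q+1$. The following theorem also covers $m=2q+1$, where the mean is infinite.

**Theorem 1.** Let $q>0$, $0\leqslant r\leqslant q/2$ and $m\geqslant2q+1$. Under the window rule with $\phi=v^q/u^r$, on every instance, $N_i(t)/t\to b_i$ in probability, where $\sum_ib_i=1$ and

$$b_i\propto\left(\psi(\mu_i)\,\sigma_i^{2q-2r}c_i^{\,q-2r}\right)^{1/\nu},\qquad\nu=1+\omega(q-2r).\tag{8}$$

*Proof.* Fix an action. Constants $C$ may depend on the instance and the rule.

Let $W_k$ be the vector of contrast coordinates divided by $\sqrt{s_k}$. Let $W_k'$ be the last increment of the contrast coordinates divided by $\sqrt{s_k'}$, where $s_k'=\alpha_k^2(\sigma^2+s_{k-1})$. Both vectors are standard Gaussian. Their cross-covariance is the identity times

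$$\frac{\sigma^2\alpha_k^2-\alpha_k(1-\alpha_k)s_{k-1}}{\sqrt{s_ks_k'}}=O(\sqrt{\alpha_k}).$$

Denote $Z_k=|W_k|^2$, $Y_k=|W_k'|^2$ and $G_k=\mathcal E_kY_k^rZ_k^{-q}$. Then $T(n)=\sum_{k\leqslant n}\gamma_kG_k$, where by (2)

$$\gamma_k=m^{q-r}(s_k')^rs_k^{-q}\sim2^qm^{q-r}\sigma^{2r-2q}c^{2r-q}k^{\nu-1}.$$

The normalized weights $g_k=\gamma_k/\sum_{j\leqslant n}\gamma_j$ are at most $C/n$. Put $\ell(n)=1$ if $d>2q$, and $\ell(n)=\log n$ if $d=2q$. We claim that

$$\frac1{\ell(n)}\sum_{k\leqslant n}g_kG_k\to A\quad\text{in probability},\tag{9}$$

where $A\in(0,\infty)$ depends only on $m,q,r,\omega$.

**The case $d>2q$.** By Hölder's inequality, the $G_k$ have a uniformly bounded moment of some order above 1. They converge in law to $\mathcal EY^rZ^{-q}$, with independent factors and $Y,Z\sim\chi_d^2$. Hence their means converge to $A=\mathbb E[Y^r]\,\mathbb E[Z^{-q}]$.

By (3),

$$\rho(k,l)\leqslant\exp\left(-\frac{l-k}{Cn^\omega}\right),\qquad k\leqslant l\leqslant n.\tag{10}$$

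For fixed $B$, Lemma 1 now bounds the variance of $\sum g_k\min(G_k,B)$ by $CB^2n^{\omega-1}$, which tends to 0. Uniform integrability removes the truncation and gives (9).

**The case $d=2q$.** Define

$$\kappa=\begin{cases}1/q,&q\leqslant1,\\ \min\{1/q,\ (1-\omega)/(q-1)\},&q>1.\end{cases}$$

Fix $\epsilon\in(0,\kappa)$ and put $z_\pm=n^{-\kappa\pm\epsilon}$. We split the sum according to the size of $Z_k$.

First, we show that with probability tending to 1, no $k\leqslant n$ has $Z_k\leqslant z_-$. We have $\Pr(Z_k\leqslant z)\leqslant Cz^q$. If $\kappa=1/q$, a union bound gives $Cn^{-q\epsilon}$.

Otherwise $q>1$ and $\kappa=(1-\omega)/(q-1)$. Let $z<1$, and consider the first $k\in[h,2h]$ with $Z_k\leqslant z$, if there is one. Given the past at count $k$,

$$W_l\sim\mathcal N\left(\rho(k,l)W_k,\ (1-\rho(k,l)^2)I\right).\tag{11}$$

By (3), $1-\rho(k,l)^2\leqslant C(l-k)h^{-\omega}$. Thus for $0\leqslant l-k\leqslant zh^\omega$, the conditional mean of $Z_l$ is at most $C'z$. By Markov's inequality, $Z_l\leqslant2C'z$ with conditional probability at least $1/2$.

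There are at least $zh^\omega$ such indices, all at most $3h$. On the other hand, the expected number of $l\leqslant3h$ with $Z_l\leqslant2C'z$ is at most $Chz^q$. Therefore

$$\Pr\Big(\min_{h\leqslant k\leqslant2h}Z_k\leqslant z\Big)\leqslant Ch^{1-\omega}z^{q-1}.$$

Taking $z=z_-$ and summing over dyadic $h\leqslant n$ gives $Cn^{-\epsilon(q-1)}\to0$.

Second, we compute the means of the remaining terms. The density of $Z_k$ is $z^{q-1}e^{-z/2}/(2^q\Gamma(q))$. On $\{Z_k\leqslant1\}$, the quantity $\mathbb E[Y_k^r\mid W_k]$ is bounded and converges uniformly to $\mathbb E[Y^r]$. With $A_0=\mathbb E[Y^r]/(2^q\Gamma(q))$, integration gives

$$\begin{aligned}\sum g_k\,\mathbb E[G_k;\ z_-<Z_k\leqslant z_+]&\leqslant C\epsilon\log n,\\ \sum g_k\,\mathbb E[G_k;\ Z_k>z_+]&=\big(A_0(\kappa-\epsilon)+o(1)\big)\log n.\end{aligned}\tag{12}$$

The constant in the first line does not depend on $\epsilon$.

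Third, we show that the terms with $Z_k>z_+$ concentrate. Let

$$\tilde G_k=G_k\,I(Z_k>z_+,\ Y_k\leqslant\log^2n).$$

The restriction on $Y_k$ changes each mean by $o(1)$, uniformly in $k$. With probability tending to 1, it changes no term.

Write $\lesssim$ for an inequality up to a constant and a power of $\log n$. Then $\mathbb E\tilde G_k\lesssim1$ and $\mathbb E\tilde G_k^2\lesssim z_+^{-q}$. For $k<l\leqslant n$, the conditional variance in (11) is

$$\delta=1-\rho(k,l)^2\geqslant C^{-1}\min\{1,(l-k)n^{-\omega}\}.$$

The conditional density of $W_l$ is at most $C\delta^{-q}$, so

$$\mathbb E[\tilde G_l\mid\text{past at }k]\lesssim\min\{z_+^{-q},\delta^{-q}\}\leqslant\frac{z_+^{-\max(q-1,0)}}{\delta}.$$

The sum of $1/\delta$ over lags up to $n^\omega\log^2n$ is $\lesssim n^\omega$. For longer lags, Lemma 1 and (10) make the covariances smaller than any power of $1/n$. Hence

$$\mathrm{Var}\Big(\sum g_k\tilde G_k\Big)\lesssim\frac{z_+^{-q}+n^\omega z_+^{-\max(q-1,0)}}{n}.$$

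By the choice of $\kappa$, the right side decays as a power of $n$. We apply Markov's inequality to the first line of (12) and Chebyshev's inequality to $\sum g_k\tilde G_k$. Letting $\epsilon\to0$ gives (9) with $A=A_0\kappa$.

**From clocks to proportions.** By (9), all clocks diverge. Together with Lemma 2, this gives

$$\frac{\Theta_i(n)}{n^\nu\ell(n)}\to\frac{A'}{b_i^\nu}\quad\text{in probability},$$

with the same $A'>0$ for all actions. If $N_j(t)>(1+\epsilon)b_jt$, then some $i$ has $N_i(t)\leqslant b_it$. By (7),

$$\Theta_j(\lfloor(1+\epsilon)b_jt\rfloor)<\Theta_i(\lfloor b_it\rfloor).$$

The ratio of the left side to the right side tends to $(1+\epsilon)^\nu>1$, so this event has vanishing probability. The proportions sum to 1, and therefore they converge to $(b_i)$. This completes the proof.

Take $q=1$, $r=0$ and $\psi(x)=(x-\eta)^{-2}$. For every $m\geqslant3$, the variance score then has the limit

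$$b_i\propto(c_i\beta_i)^{1/(1+\omega)},\qquad\beta_i=\frac{\sigma_i^2}{(\mu_i-\eta)^2}.\tag{13}$$

This generally differs from OCBA, even with equal learning rates. Adding members does not change it.

### 3.2 Sampling without counts or learning rates

The scale of $v$ is $\sigma^2\alpha$, and the scale of $u$ is $\sigma^2\alpha^2$. Thus the learning rate cancels in $v^2/u$. This ratio never settles down, but Theorem 1 shows that its fluctuations average out. We now have Algorithm 1.

**Algorithm 1** Ensemble sampling for the target (4).

1. Set $\theta=\min\{1,(m-1)/(2p)\}$ and sample every action twice.
2. Give action $i$ the score $f_i=\big(\psi_*(\bar Q_i)\,v_i^p/u_i^{p/2}\big)^\theta$. If $m=1$, use $f_i=1$.
3. Sample an action with probability proportional to its score.
4. Update that action by (1), recompute its $\bar Q_i,v_i,u_i$, and return to step 2.

For feasibility determination with $m\geqslant5$, the score is simply

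$$f_i=\frac{v_i^2}{u_i\,(\bar Q_i-\eta)^2}.\tag{14}$$

**Theorem 2.** On every instance, Algorithm 1 satisfies $N_i(t)/t\to\beta_i^\theta/\sum_j\beta_j^\theta$ in probability. Its limiting efficiency is at least $K^{\theta-1}$. In particular, it reaches the target allocation when $m\geqslant2p+1$.

*Proof.* For $m=1$, sampling is uniform. Otherwise, apply Theorem 1 with $q=p\theta$, $r=q/2$ and $\psi=\psi_*^\theta$.

Normalize the weights so that $\max_i\beta_i=1$. The limiting efficiency is then $\sum_i\beta_i/\sum_i\beta_i^\theta$. By concavity,

$$\sum_i\beta_i^\theta\leqslant K^{1-\theta}\Big(\sum_i\beta_i\Big)^\theta\leqslant K^{1-\theta}\sum_i\beta_i.$$

This completes the proof.

### 3.3 Lower bound on the ensemble size

In this part, we show that no window rule improves the exponent in Theorem 2.

**Theorem 3.** Let $m<2p+1$ and $0<\omega<2/3$. There is a constant $C=C(m,p,\omega)$ such that the following holds for every $K\geqslant2$.

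(1) There is an instance with $K$ actions and exponent $\omega$ on which every window rule, of any window length, satisfies

$$\limsup_{t\to\infty}\Pr\left(\mathrm{Eff}(t)\leqslant CK^{\frac{m-1}{2p}-1}\right)\geqslant0.8.\tag{15}$$

(2) If also $p\omega>1$ and $(m-1)\omega<2$, there is an instance in which all actions use the rate $n^{-\omega}$ and (15) holds for every window rule with the bound $CK^{1/(p\omega)-1}$.

The idea is that the members of a noisy action are sometimes close together by chance. During these periods it resembles a quiet action and receives similar scores. The next lemma makes this precise for arbitrary $\phi$, without any moment assumption.

**Lemma 3.** There is a constant $C_1=C_1(m)\geqslant2$ with the following property. Let $0<\omega<2/3$ and $\lambda\geqslant16$, and let $R\geqslant C_1\lambda^{d/2}$ be an integer. Consider two actions with the same mean and

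$$(\sigma_1,c_1)=(\lambda,R^\omega/\lambda),\qquad(\sigma_2,c_2)=(1,1).\tag{16}$$

For every window rule under which both clocks diverge,

$$\Pr\big(\Theta_1(Rn)>\Theta_2(n)\big)\geqslant0.9\quad\text{for infinitely many }n.$$

*Proof.* Call $\sigma\alpha_n$ the *step size*. For large $n$, action 1 at count $Rn$ and action 2 at count $n$ have the same step size $n^{-\omega}$.

**Dividing the paths.** Put $M=\lceil\lambda\rceil$. Choose $n_1$ sufficiently large in terms of $m,w,\omega,\lambda,R$, and define

$$n_{k+1}=n_k+M\lceil n_k^\omega\rceil.$$

Within stage $k$, write $a=n_k^{-\omega}$ and $L=\lceil1/a\rceil\geqslant w$. A *segment* is a sequence of $L+w+1$ consecutive ensemble vectors.

Divide the counts $(n_k,n_{k+1}]$ of action 2 into $M$ *blocks* of length $L$. The segment of a block is the one that ends with that block.

The counts $(Rn_k,Rn_{k+1}]$ of action 1 contain $J=\lfloor RM/5\rfloor\geqslant RM/6$ consecutive *trials* of $5L$ updates each. The segment of a trial begins after its first $3L$ updates.

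Call a trial *narrow* if, at its start, all contrast coordinates lie in $[-\sqrt a,\sqrt a]$ and the mean coordinate $y$ satisfies $|y|\leqslant\sqrt{\lambda a}$. By (2), these independent coordinates have variance asymptotic to $\lambda a/2$. So every trial is narrow with probability at least $\pi_0=\epsilon_1\lambda^{-d/2}$, where $\epsilon_1>0$ depends only on $m$.

Appendix A defines a set of *typical* segments for each block and proves two properties.

- **(P1)** With probability at least 0.99, the segments of all blocks in all stages are typical.
- **(P2)** Take a block and a narrow trial in the same stage, and subtract $y$ from the mean coordinate throughout the trial's segment. At every typical segment, its conditional density given the past at the start of the trial is at least $\epsilon_0$ times the density of the block's segment. Here $\epsilon_0>0$ depends only on $m$.

**The quiet clock.** Fix a stage endpoint $n>n_1$. All sums below run over the stages up to $n$. Let $T'=T_2(n)-T_2(n_1)$. Its law is continuous, so we can choose $\tau$ with $\Pr(T'\leqslant\tau)=0.95$.

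For a segment $x$, define

$$h(x)=1-\prod\Big(1+\frac1{\tau\phi}\Big)^{-1},$$

where the product runs over its last $L$ windows. If $U$ is the contribution of these windows to the clock $T$, then $h(x)=1-\mathbb E[e^{-U/\tau}\mid x]$. The function $h$ is shift-invariant.

Let $H_k$ be the largest value of $\mathbb E[h;\text{typical}]$ among the blocks of stage $k$. Since $1-e^{-x}$ is subadditive, (P1) gives

$$M\sum_kH_k\geqslant\mathbb E\big[1-e^{-T'/\tau};\ \text{all blocks typical}\big]\geqslant0.04(1-e^{-1})>\frac1{40}.\tag{17}$$

**The noisy clock.** Let $I_j$ indicate that trial $j$ is narrow. Let $k(j)$ be its stage, and let $U_j$ be the contribution of the last $L$ windows of its segment to $T_1$. By (P2),

$$\mathbb E[e^{-U_j/\tau}\mid\text{past}]\leqslant1-\epsilon_0I_jH_{k(j)}\leqslant e^{-\epsilon_0I_jH_{k(j)}}.$$

Put $\Sigma=\sum_jI_jH_{k(j)}$. Successive conditioning gives $\mathbb E\exp(\epsilon_0\Sigma-\sum_jU_j/\tau)\leqslant1$. Since $\sum_jU_j\leqslant T_1(Rn)$, we have for every $x$

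$$\Pr\big(T_1(Rn)\leqslant2\tau,\ \Sigma\geqslant x\big)\leqslant e^{2-\epsilon_0x}.\tag{18}$$

It remains to bound $\Sigma$ from below. Within a stage, Lemma 1 and (3) bound the correlation of $I_j$ and $I_{j'}$ by $e^{-|j-j'|/\lambda}$. The variance of the number of narrow trials is therefore at most $3\lambda$ times its mean. By Chebyshev's inequality, a stage has fewer than $J\pi_0/2$ narrow trials with probability at most

$$\frac{12\lambda}{J\pi_0}\leqslant\frac{72}{R\pi_0}.$$

By Markov's inequality, such stages carry more than half of $\sum_kH_k$ with probability at most $144/(R\pi_0)$. Outside this event, (17) gives

$$\Sigma\geqslant\frac{J\pi_0}{2}\cdot\frac1{80M}\geqslant\frac{R\pi_0}{960}.$$

We have $R\pi_0\geqslant C_1\epsilon_1$. Thus, for $C_1$ large in terms of $m$, (18) yields

$$\Pr\big(T_1(Rn)\leqslant2\tau\big)\leqslant\frac{144}{R\pi_0}+\exp\Big(2-\frac{\epsilon_0R\pi_0}{960}\Big)\leqslant0.01.$$

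By independence, $\Pr(T_1(Rn)>2T')\geqslant0.99\times0.95>0.94$. As $n\to\infty$, we have $T'/T_2(n)\to1$ w.p.1. Moreover, both ratios $\Theta_i/T_i$ tend to the same limit, because the means are equal. The claim follows for all sufficiently large stage endpoints. This completes the proof.

*Proof of Theorem 3.* Since $\mathrm{Eff}\leqslant1$, we may assume that $K$ is large, by increasing $C$. Choose the parameters as follows:

$$\begin{aligned}&\text{for (1):}&&\lambda=K^{1/p},&&R=\lceil C_1\lambda^{d/2}\rceil;\\&\text{for (2):}&&R=\lceil K^{1/(p\omega)}\rceil,&&\lambda=R^\omega.\end{aligned}$$

Both choices satisfy $\lambda^p\geqslant K$ and the assumptions of Lemma 3. For (2), this uses $d\omega<2$.

Give all actions the same mean. Let action 1 be the noisy action of (16), and let the other $K-1$ actions be independent copies of the quiet action. Then $b_1^*\geqslant1/2$. In case (2), every $c_i$ equals 1.

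By Lemma 2, we may assume that all clocks diverge. Let $n$ be one of the counts supplied by Lemma 3. By Markov's inequality, with probability at least 0.8, at least half of the quiet actions $j$ satisfy $\Theta_j(n)<\Theta_1(Rn)$.

Take $t=\lfloor(K-1)n/2\rfloor$. On this event, $N_1(t)>Rn$ would imply by (7) that each of those actions has more than $n$ samples. Their total would then exceed $t$. Hence $N_1(t)\leqslant Rn$, and for large $n$,

$$\mathrm{Eff}(t)\leqslant\frac{2Rn}{t}\leqslant\frac{10R}{K}.$$

Substituting the two values of $R$ completes the proof.

Define the *guaranteed efficiency* of a rule as the supremum of all $x$ such that $\Pr(\mathrm{Eff}(t)\geqslant x)\to1$ on every instance with $K$ actions. Theorems 2 and 3 give the following result.

**Corollary 1.** In the model (1), some window rule reaches the target (4) in probability on all instances if and only if $m\geqslant2p+1$. For smaller $m$, the best guaranteed efficiency of a window rule is of order $K^{(m-1)/(2p)-1}$.

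Thus window rules need exactly three members for Neyman allocation and exactly five for the OCBA feasibility allocation. By Theorem 3(2), four members fail for the latter even when all actions use one known rate $n^{-\omega}$ with $1/2<\omega<2/3$.

## 4 Analytical comparison

Consider feasibility determination with equal gaps and the common rate $n^{-0.6}$. Let one action have noise variance $K-1$ and the others have noise variance 1. OCBA gives half of the budget to the noisy action. An allocation proportional to $\beta_i^\theta$ has efficiency

$$\frac{2}{1+(K-1)^{1-\theta}}.$$

Table 1 evaluates this expression using (13) and Theorem 2. The entries are rounded values of the proved limits, and no simulation is involved.

**Table 1** Limiting efficiency on the example.

| Score | Members | $\theta$ | $K=21$ | $K=81$ |
|---|---|---|---|---|
| Ensemble variance | $\geqslant3$ | 5/8 | 0.49 | 0.32 |
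| Algorithm 1 | 1 | 0 | 0.10 | 0.02 |
| Algorithm 1 | 2 | 1/4 | 0.19 | 0.07 |
| Algorithm 1 | 3 | 1/2 | 0.37 | 0.20 |
| Algorithm 1 | 4 | 3/4 | 0.64 | 0.50 |
| Algorithm 1 | $\geqslant5$ | 1 | 1 | 1 |

## 5 Conclusion

In this paper, we determined the ensemble size needed for budget allocation by window rules, under independent Gaussian targets and polynomial learning rates. The five members chosen in [3] are the minimum for the OCBA feasibility allocation, and they suffice once the variance score is replaced by (14). Each missing member costs a factor of order $K^{1/4}$ in guaranteed efficiency.

The results are asymptotic and give no convergence rate. At $m=5$ the clocks carry a logarithmic factor, so we expect convergence to be slow. The lower bound does not cover samplers that store counts or running sums, or whose scores couple different actions. We have also not treated the optimality weights of [3], bootstrapped targets over several states, or the rate $1/n$. These are natural directions for future work.

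## Appendix A Comparison of segment densities

In this section, we prove (P1) and (P2). The coordinates are independent, so we work with one coordinate. All $o(1)$ terms refer to $n_k\to\infty$ with $m,w,\omega,\lambda,R$ fixed.

Write a segment as $x_0,\ldots,x_{L'}$, where $L'=L+w$. Let $a_l$ and $a_l'$ be the step sizes of the block and the trial at position $l$. Denote

$$\zeta_l=\frac{a_l}{a_l'},\qquad D_l=\frac{x_l-x_{l-1}}{a_l},\qquad S^2=\sum_{l=0}^{L'-1}x_l^2,\qquad A=\frac{|x_0|}{\sqrt a},\qquad B=\frac{|x_{L'}|}{\sqrt a}.$$

All step sizes in the stage equal $a(1+O(L/n_k))$. So $\epsilon=\max_l|\zeta_l-1|$ satisfies

$$\epsilon\sqrt L=O\big(n_k^{3\omega/2-1}\big).\tag{A1}$$

This tends to 0 because $\omega<2/3$.

**Proof of (P1).** Call a segment typical for a block if, in every coordinate and for every trial of the stage,

$$\sum_lD_l^2\leqslant2L,\qquad F:=\sum_l\Big[\tfrac12(\zeta_l^2-1)D_l^2-\log\zeta_l\Big]\leqslant1.\tag{A2}$$

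Under the block's law, $D_l=\xi_l-x_{l-1}$, where the $\xi_l$ are independent standard Gaussian variables. Each $x_l$ has variance $O(a)$, so every moment of $S$ is bounded. Since $\|D\|\leqslant\|\xi\|+S$, the first condition fails with probability smaller than any power of $1/n_k$.

For the second condition, we have

$$F=\tfrac12\sum_l(\zeta_l^2-1)(\xi_l^2-1)+O(L\epsilon^2)+O(\epsilon)\big(\|\xi\|S+S^2\big).$$

The first sum has independent centered terms. Hence every fixed moment norm of $F$ is $O(\epsilon\sqrt L)$. By (A1) and Markov's inequality with a high moment, $\Pr(F>1)=O(n_k^{-2})$.

The numbers of coordinates, blocks and trials per stage are fixed. A union bound over all stages proves (P1) when $n_1$ is large.

**Proof of (P2).** For the mean coordinate, let $y$ be the subtracted value. For a contrast coordinate, put $y=0$. In both cases $|y|\leqslant\sqrt{\lambda a}$.

We first compare the initial points. Under the block's law, $x_0$ is centered with variance $(1+o(1))a/2$. Under the trial's conditional law, $x_0$ results from $3L$ updates of step size $(1+o(1))a$ and learning rate $(1+o(1))a/\lambda$. Its variance lies between $(3e^{-6/\lambda}-o(1))a$ and $(3+o(1))a$, and thus in $[2a,4a]$.

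Its conditional mean has absolute value at most $\sqrt a$. For a contrast coordinate, this holds because the trial is narrow. For the mean coordinate, the absolute value is at most $(3+o(1))|y|/\lambda\leqslant\sqrt a$. Therefore the log ratio of the initial densities, block over trial, is at most

$$2-0.95A^2+\tfrac14(A+1)^2.\tag{A3}$$

Next we compare the transitions. Put $e_l=(x_{l-1}+y)/\lambda$, so that $\|e\|\leqslant S/\lambda+1$. The standardized innovations are $D_l+x_{l-1}$ for the block and $\zeta_lD_l+e_l$ for the trial. The log ratio of the transition densities is exactly

$$F+\sum_l(\zeta_l-1)D_le_l+\frac{\|e\|^2-S^2}{2}-\Big(1-\frac1\lambda\Big)\sum_lD_lx_{l-1}+\frac y\lambda\sum_lD_l.\tag{A4}$$

On a typical segment, $F\leqslant1$. By (A1), (A2) and the Cauchy–Schwarz inequality, the second term is at most $S+1$. The third is at most $1-0.49S^2$.

Let $\Delta_l=1/a_{l+1}-1/a_l$, which is $O(n_k^{\omega-1})=o(1)$. Summation by parts gives

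$$\begin{aligned}-\sum_lD_lx_{l-1}&=\frac12\sum_la_lD_l^2+\frac{x_0^2}{2a_1}-\frac{x_{L'}^2}{2a_{L'}}+\frac12\sum_{l=1}^{L'-1}\Delta_lx_l^2,\\ \sum_lD_l&=\frac{x_{L'}}{a_{L'}}-\frac{x_0}{a_1}-\sum_{l=1}^{L'-1}\Delta_lx_l.\end{aligned}$$

So the fourth term of (A4) is at most $2+0.6A^2-0.4B^2+0.1S^2$. Since $|y|/\lambda\leqslant\sqrt a/4$, the fifth is at most $A+B+S$.

Adding (A3), the full log density ratio is at most

$$8+(1.5A-0.1A^2)+(B-0.4B^2)+(2S-0.39S^2)\leqslant17.$$

Multiplying over the $m$ coordinates proves (P2) with $\epsilon_0=e^{-17m}$. This completes the proof.
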